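# Matrix Completion without Regularization in Every Update Order: a Sharp Sample Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Factorization methods for matrix completion keep the rows of their iterates bounded even when the objective does not ask them to. Sun and Luo asked for a mechanism, common to many algorithms, that explains this. We give one, and we find the sample size at which it stops working. The mechanism is a deterministic maximum principle on the graph of observed entries. For an $n\times n$ matrix of bounded rank, coherence and condition number, it shows that $n\exp(O(\sqrt{\log n}))$ random entries suffice for gradient descent, alternating minimization, coordinate descent and SGD. No regularization or resampling is used, and the updates may come in any order, even one chosen after seeing the data. This sample size is necessary. For row-wise least squares and a nondegenerate matrix of rank at least two, the threshold is
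$$|\Omega|=n\exp\big((1+o(1))\sqrt{\log\Gamma\,\log n}\big),$$
where $\Gamma>1$ is an explicit invariant of the singular spaces. Above the threshold every order converges linearly. Below it, down to polylogarithmic oversampling, almost every cyclic order still succeeds, but some cyclic order never recovers the matrix.

## 1 Introduction

The matrix completion problem asks for a matrix $M$ of low rank $r$, given its entries on a set $\Omega$. Nuclear norm minimization solves it from few random entries [2]. Large instances are usually treated by writing $M=XY^T$ and minimizing

$$F(X,Y)=\tfrac12\sum_{(i,j)\in\Omega}\big((XY^T)_{ij}-M_{ij}\big)^2 \tag{1}$$

with cheap local updates: one row, one coordinate or one observed entry at a time.

The loss (1) reflects the true error only while no row of $X$ or $Y$ is too large. Sun and Luo [1] added regularizers that enforce this, and proved that many standard algorithms then recover $M$. Their argument describes the objective, so it covers many algorithms at once. They also observed that the regularizers stay inactive when there are enough samples. They left open why so many algorithms control the row norms by themselves [1, Section 1.4].

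Later work has answered this question for individual algorithms, by showing that the iterates are nearly independent of the samples in any one row. That explanation is unavailable when the order of the updates depends on the data, as it does for greedy rules, sorted data and parallel schedulers.

### 1.1 Our contributions

Let $d$ be the expected number of observations per row.

1) **One mechanism for many algorithms.** For bounded rank, coherence and condition number, $d\ge\exp(C\sqrt{\log n})$ suffices for the unregularized loss (Theorem 3.1). The result holds simultaneously for block methods and entrywise gradient methods in all update orders, including SGD with stale reads. Given the initial point, the proof uses only three deterministic properties of $\Omega$ (Corollary 3.1).

2) **The exact limit of any such mechanism.** For row-wise least squares, recovery in every order has a sharp threshold at $(\log d)^2=\log\Gamma\cdot\log n$ (Theorem 3.2). Below it we construct a fixed cyclic order that starts at the usual spectral estimate and never increases the loss. Its relative error eventually stays above $c\sqrt d$.

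Hence a guarantee for (1) that holds in every order is impossible with $n\,\mathrm{polylog}(n)$ samples. In contrast, that many samples suffice for row-wise least squares in any order chosen independently of $\Omega$ (Proposition 3.1).

### 1.2 Related works

**Regularization and resampling.** Early guarantees for factorization use a row penalty [1, 3, 5] or fresh samples at each iteration [4]. Recent methods reach nearly optimal [13] and optimal [12] sample complexity with purpose-built iterations. Our question is different: we keep the plain loss and ask for a guarantee that does not depend on the schedule.

**Implicit regularization.** The closest works are those of Ma, Wang, Chi and Chen [6] and Chen, Liu and Li [7]. They analyze unregularized gradient descent with $n\,\mathrm{polylog}(n)$ samples by the leave-one-out method; see also [8, 10]. Jin, Kakade and Netrapalli [9] treat SGD with a fresh entry at each step. Gamarnik and Misra [11] use an averaging property of alternating minimization that is special to rank one. We use the initialization bounds of [7], and the leave-one-out method in Appendix A.

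**Update orders.** Cyclic coordinate descent can be slow on convex quadratics [18]. Our lower bound concerns the limit of the iteration, not its speed.

**Borrowed ideas.** The constant $\Gamma$ is a product of spectral radii of entrywise absolute values. Such radii govern the chaotic relaxation of Chazan and Miranker [17], and they are related to projection constants [20]. Our maximum principle adapts the truncation argument of De Giorgi [19]. Expansion was used for deterministic matrix completion in [14]. Obstructions to descent caused by individual columns were studied in [21].

### 1.3 Proof overview and techniques

**A maximum principle.** Let $f_i$ be the largest error that row $i$ ever has. Two facts hold in every order. First, $f$ is small in mean square, because the loss decreases geometrically. Second, $f_i$ is at most a constant times the average of $f$ over the neighbors of $i$, up to the initial error. On a random graph these facts bound $\max_if_i$. The cost is a constant factor for each of about $\log n/\log d$ levels of neighbors.

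**The sharp constant.** In suitable norms the factor per level is $\gamma=\sqrt\Gamma$. The spectral estimate has error about $d^{-1/2}$. The threshold is where $\gamma^{\log n/\log d}d^{-1/2}=1$.

**Steering.** Below the threshold we update a large tree from its leaves to its root. Each leaf may be updated before or after its parent, and these choices realize the factor $\gamma$ at every level. This linear argument stops at a small constant error. We get past it by rotating the factorization slightly at each further level. In the end the root receives a huge vector in a prescribed direction.

**Trapping.** In later epochs the same order repairs the tree, except near the root. The root is then caught in a valley of (1) that leads away from $M$.

### 1.4 Other remarks

We treat square matrices and noiseless entries. The sharp constant and the lower bound concern row-wise least squares, and we do not determine the threshold for SGD. The bad order depends on both $M$ and $\Omega$. The lower bound is asymptotic, and we have not optimized the exponent $100$ that appears in it.

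### 1.5 Notations and organization

**Notations.** We write $|x|$ for the Euclidean norm and $s_+=\max(s,0)$. For a family $e=(e_i)$ of vectors or numbers, $\|e\|^2=\sum_i|e_i|^2$ and $\|e\|_\infty=\max_i|e_i|$. For a linear map, $\|\cdot\|$ is the operator norm. Sums of sets are Minkowski sums. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$.

**Organization.** Section 2 describes the model and the algorithms. Section 3 states the theorems and derives them from the main lemmas. The remaining proofs are in Sections 4–6 and Appendix A.

## 2 Problem Formulation and Algorithms

### 2.1 Assumptions

**Incoherence.** Let $M\in\mathbb R^{n\times n}$ have rank $r$ and condition number $\kappa$. Let $\Pi_U$ and $\Pi_V$ be the orthogonal projections onto its column and row spaces. We call $M$ $\mu$-incoherent if their diagonal entries are at most $\mu r/n$. After scaling, we can write
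$$M=UV^T,\qquad U^TU=V^TV=n\Sigma,\qquad \Sigma=\mathrm{diag}(\sigma_1,\dots,\sigma_r),\quad \kappa=\sigma_1\ge\dots\ge\sigma_r=1 .$$

We view rows and columns as the two sides of a bipartite graph with edge set $\Omega$, and write $i\sim j$ for adjacency. Vertex $i$ carries its true vector $w_i$, which is a row $u_i$ of $U$ or a row $v_i$ of $V$. Thus $M_{ij}=w_i\cdot w_j$ and $|w_i|^2\le\nu:=\mu r\kappa$.

**Definition 2.1.** Let $|\Pi|$ denote the entrywise absolute value of $\Pi$. Let $\rho_U$ and $\rho_V$ be the largest eigenvalues of $|\Pi_U|$ and $|\Pi_V|$. Put $\Gamma=\rho_U\rho_V$ and $\gamma=\sqrt\Gamma$.

Comparison with the operator and Frobenius norms of the projections gives $1\le\Gamma\le r$. The next condition is needed only for the lower bound.

**Definition 2.2.** $M$ is *nondegenerate*, with constant $c_0>0$, if $r\ge2$, $\sigma_{r-1}\ge1+c_0$, all $|w_i|\ge c_0$, and on each side
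$$\frac1n\sum_j|\theta\cdot w_j|\,|\theta'\cdot w_j|\ge c_0\qquad\text{for all unit vectors }\theta,\theta'.$$

For example, let $M=U_0DV_0^T$, where the rows of $U_0,V_0$ are independent and uniform on the unit sphere, and $D$ is a fixed positive diagonal matrix with distinct entries. Then $M$ is nondegenerate w.h.p. In rank two, $\gamma\to4/\pi$.

For a nondegenerate matrix, all entries of $|\Pi_U|^2$ and $|\Pi_V|^2$ are of order $1/n$. This keeps $\Gamma$ bounded away from $1$ when $\nu$ and $c_0$ are fixed. Indeed, for a unit vector $\theta$, the vector $g_j=|\theta\cdot w_j|$ satisfies $|\Pi|^2g\ge\max(g,c_1)$ entrywise, for a constant $c_1>0$. Averaging over $\theta$ shows that for some $\theta$ a constant fraction of the $g_j$ are below $c_1/2$.

**Random sampling model.** Each entry is observed independently with probability $p$. Put $d=np$ and $\omega=\sqrt{(\log n)/d}$. For a function $g$ on the vertices, let
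$$(Pg)_i=\frac1d\sum_{j\sim i}g_j,\qquad(\bar Pg)_i=\frac1n\sum_{j\text{ on the side opposite to }i}g_j,\qquad H_i^*=\sum_{j\sim i}w_jw_j^T .$$
We use three properties of $\Omega$:

$$\text{all degrees are at most }2d,\qquad\|P-\bar P\|\le\lambda,\qquad H_i^*\succeq\tfrac d2I\ \text{ for all }i. \tag{2}$$

Suppose $d\ge(2\nu)^C\log n$ for a large numerical constant $C$. Then (2) holds with $\lambda=C/\sqrt d$, with probability $1-O(n^{-3})$, and moreover $\|H_i^*/d-\Sigma\|\le C\nu\omega$. This follows from the Chernoff bound, the norm bound of [22] and the matrix Bernstein inequality [23].

### 2.2 Problem formulation

We minimize (1). Let $z_i$ be the row of $X$ or $Y$ held by vertex $i$. Put $e_i=z_i-w_i$ and $H_i=\sum_{j\sim i}z_jz_j^T$. Let $\Phi_i(z)$ be the minimizer of $F$ over $z_i$, taken of least norm if $H_i$ is singular. When $H_i$ is invertible,

$$\nabla_iF=H_ie_i+\sum_{j\sim i}z_j(e_j\cdot w_i),\qquad\Phi_i(z)-w_i=-H_i^{-1}\sum_{j\sim i}z_j(e_j\cdot w_i). \tag{3}$$

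A *change of gauge* replaces $(X,Y)$ by $(XG,YG^{-T})$. It preserves $F$, and it commutes with $\Phi_i$ when $H_i$ is invertible.

### 2.3 Spectral initialization

Let $\bar XD\bar Y^T$ be the rank-$r$ truncated SVD of $p^{-1}\mathcal P_\Omega(M)$, where $\mathcal P_\Omega$ sets unobserved entries to zero. We start from $z^0=(X_0,Y_0)=(\bar XD^{1/2},\bar YD^{1/2})$. No rows are trimmed.

Define $z^{0,[i]}$ in the same way, after replacing the row or column $i$ of $p^{-1}\mathcal P_\Omega(M)$ by that of $M$. Rotate each of these estimates by the orthogonal matrix that brings it closest to $w$. The following claim is the initialization bound of [7], combined with the comparison of optimal rotations in [6].

**Claim 2.1.** *There is a numerical constant $C$ such that, if $d\ge(2\nu)^C\log n$, then with probability $1-O(n^{-3})$,*
$$\|z^0-w\|_\infty+\max_i\|z^0-z^{0,[i]}\|\le(2\nu)^C\omega .$$

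For algorithms that depend on the coordinate basis we rotate $w$ instead. The proof of Theorem 3.1 does not need $\Sigma$ to be diagonal.

### 2.4 Algorithms

The algorithms run in epochs, and $z^t=(X_t,Y_t)$ is the state after $t$ epochs. Fix a parameter $\Lambda\ge8\nu$. Every choice below may depend on $M$, $\Omega$ and the past.

**Algorithm 1 (block methods).** At each step choose a vertex $i$, a set $J$ of its coordinates, and a symmetric matrix $Q$ with $(H_i)_{JJ}\preceq Q\preceq\Lambda dI$. Subtract $Q^{-1}(\nabla_iF)_J$ from $(z_i)_J$. In each epoch, every coordinate is updated between $1$ and $\Lambda$ times. The upper bound on $Q$ is required only when all $|z_j|\le2\sqrt\nu$.

This includes alternating minimization, proximal row updates, block gradient steps and unregularized CCD++ [15].

**Algorithm 2 (entrywise gradient methods).** In each epoch visit every edge $ij$ once. Read values $\hat z_i,\hat z_j$ that the two vertices have held during the current epoch, and set
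$$z_i\leftarrow z_i-\eta(\hat z_i\cdot\hat z_j-M_{ij})\hat z_j,\qquad z_j\leftarrow z_j-\eta(\hat z_i\cdot\hat z_j-M_{ij})\hat z_i .$$
The step size satisfies $\Lambda^{-1}\le\eta d\le(2\nu)^{-C_*}$, where $C_*$ is a large numerical constant.

Reading current values gives SGD without replacement. Reading the values from the start of the epoch gives gradient descent. Intermediate reads model asynchronous execution [16].

**Algorithm 3 (row-wise least squares).** In each epoch visit the $2n$ vertices in some order, and set $z_i\leftarrow\Phi_i(z)$.

This is a case of Algorithm 1 with $\Lambda=8\nu$. The order is *cyclic* if it is the same in all epochs.

## 3 Main Results

All runs in the following three statements start from the spectral estimate.

**Theorem 3.1 (Exact recovery in every order).** *There is a numerical constant $C_0$ such that the following holds. Suppose*
$$d\ge\exp\big(C_0\sqrt{\log\Lambda\,\log n}\big).$$
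*Then with probability $1-O(n^{-3})$, simultaneously for all runs of Algorithms 1 and 2, every iterate satisfies $\|e\|_\infty\le d^{-1/3}$, and*
$$\|X_tY_t^T-M\|_F\le(1-\Lambda^{-C_0})^t\,\|M\|_F\qquad\text{for all }t. \tag{4}$$

Thus $n^{1+o(1)}$ entries suffice whenever $\Lambda=n^{o(1)}$. The next theorem shows that the dependence on $n$ is optimal.

**Theorem 3.2 (Sharp threshold).** *Fix $\varepsilon>0$ and let $n\to\infty$ with $\mu,r,\kappa$ bounded.*

*(a) Suppose $(\log d)^2\ge(\log\Gamma+\varepsilon)\log n$. Then w.h.p. all runs of Algorithm 3 satisfy (4), and $\|e\|_\infty=o(1)$ uniformly over their iterates.*

*(b) Suppose $M$ is nondegenerate with a fixed constant, $d\ge(\log n)^{100}$, and $(\log d)^2\le(\log\Gamma-\varepsilon)\log n$. Then w.h.p. there is a cyclic order for which every subproblem of Algorithm 3 has a unique solution, and*
$$\liminf_{t\to\infty}\|X_tY_t^T-M\|_F\ge c\sqrt d\,\|M\|_F ,$$
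*where $c>0$ does not depend on $n$.*

The failure in (b) is caused by the dependence of the order on the sample.

**Proposition 3.1.** *Let $\mu,r,\kappa$ be bounded and $d\ge(\log n)^{100}$. If the orders in Algorithm 3 are independent of $\Omega$, then (4) holds w.h.p.*

### 3.1 Proof of Theorem 3.1 and main lemmas

The first two lemmas are proved in Section 4. They are deterministic, and $C$ in them is a large numerical constant.

**Lemma 3.1 (Local geometry).** *Let $K_0=(2\nu)^C$. Assume (2), $\lambda\le1/K_0$ and $\|e\|_\infty\le1/K_0$. Then*
$$dF\le K_0\|\nabla F\|^2,\qquad\|XY^T-M\|_F^2\le K_0nF/d .$$
*Moreover, after a change of gauge with $\|G-I\|\le K_0\|e\|/\sqrt n$, the new error $e'$ satisfies $d\|e'\|^2\le10F$.*

**Lemma 3.2 (Properties of the algorithms).** *Let $K=\Lambda^C$. Assume (2) with $\lambda\le1/K$. Consider an initial segment of a run of Algorithm 1 or 2 in which $\|e\|_\infty\le1/K$ before every step. Let $f_i$ be the largest value of $|e_i|$ in the segment, the final state included. Then*

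*(a) $F(z^t)\le(1-1/K)^tF(z^0)$ for every completed epoch;*

*(b) $\|f\|\le K\|e^0\|$;*

*(c) $f_i\le K(|e_i^0|+(Pf)_i)$ for all $i$.*

The third lemma turns (b) and (c) into a bound on every row.

**Lemma 3.3 (Maximum principle).** *Let $\rho,K\ge1$ and $\|P-\bar P\|\le\lambda\le1/(2K)$. Let $L$ be the least integer with $(K\lambda)^L\le n^{-1/2}$. Suppose $\tau_0\ge0$ and $f\ge0$ satisfy*
$$f_i\le\rho\tau+K\big(P(f-\tau)_+\big)_i\qquad\text{for all }i\text{ and all }\tau\ge\tau_0 .$$
*Then $\|f\|_\infty\le\rho^L(\tau_0+3K\|f\|/\sqrt n)$.*

*Proof.* Define $g_l=(f-\tau_l)_+$ and $\tau_{l+1}=\rho\tau_l+K\|g_l\|/\sqrt n$. Since $\bar Pg_l\le\|g_l\|/\sqrt n$, the hypothesis gives $g_{l+1}\le K|(P-\bar P)g_l|$ pointwise. Hence $\|g_l\|\le(K\lambda)^l\|f\|$. It follows that $\tau_L\le\rho^L(\tau_0+2K\|f\|/\sqrt n)$ and $\|g_L\|_\infty\le\|f\|/\sqrt n$. Finally, $f\le\tau_L+g_L$. $\square$

**Corollary 3.1.** *Let $\Omega$ be any pattern satisfying (2) with $\lambda\le1/(2K)$, where $K$ is as in Lemma 3.2. Define $L$ as in Lemma 3.3. If $(3K)^{L+3}\|e^0\|_\infty\le1$, then every run of Algorithm 1 or 2 from $z^0$ satisfies (4), and $\|e\|_\infty\le(3K)^{L+2}\|e^0\|_\infty$ at all times.*

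*Proof.* Consider a segment as in Lemma 3.2. By (c), Lemma 3.3 applies with $\rho=3K$ and $\tau_0=\|e^0\|_\infty$. With (b) it gives $\|f\|_\infty\le(3K)^{L+2}\|e^0\|_\infty<1/K$. So the segment can be extended by one step, and by induction the bound holds forever. Now (4) follows from (a), Lemma 3.1, $F(z^0)\le Kd\|e^0\|^2$ and $\|M\|_F\ge n$. $\square$

*Proof of Theorem 3.1.* Since $d\le n$, the hypothesis gives $d\ge\Lambda^{C_0^2}$. For large $C_0$, properties (2) and Claim 2.1 hold, with $K\lambda\le d^{-1/4}$ and $\|e^0\|_\infty\le d^{-0.45}$. Then $L\le1+2\log n/\log d$, so
$$(L+3)\log(3K)=O(\log\Lambda\,\log n/\log d)=O(C_0^{-2}\log d).$$
Hence $(3K)^{L+3}\le d^{0.1}$, and Corollary 3.1 applies. $\square$

### 3.2 Proof of Theorem 3.2(a)

From now on, except in Section 4, constants may depend on $\varepsilon$, $c_0$ and the bound on $\nu$. Every $o(1)$ is uniform over vertices and time. For a small constant $\delta>0$, put $\gamma_\pm=\gamma\pm\delta$.

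Let $L_{ij}=-\Sigma^{-1}w_jw_i^T$. The derivative of $\Phi_i$ with respect to $z_j$ is
$$H_i^{-1}\big[(M_{ij}-\Phi_i\cdot z_j)I-z_j\Phi_i^T\big].$$
So if the neighbors of $i$ have errors at most a small number $a$, then

$$\Phi_i(z)-w_i=\frac1d\sum_{j\sim i}\big(L_{ij}+O(a+\omega)\big)e_j,\qquad\frac{\partial\Phi_i}{\partial z_j}=\frac1d\big(L_{ij}+O(a+\omega)\big). \tag{5}$$

We may also allow $O(1)$ exceptional neighbors with arbitrary bounded values. They add $O(1/d)$ to the first formula, and the derivatives with respect to them are $O(1/d)$.

**Claim 3.1.** *There are symmetric convex bodies $B_i\subset\mathbb R^r$, all lying between two fixed Euclidean balls, such that w.h.p.*
$$\frac1d\sum_{j\sim i}L_{ij}B_j\subseteq(\gamma+\delta/2)B_i\qquad\text{for all }i .$$
*If $M$ is nondegenerate, they can be chosen so that the left side also contains $(\gamma-o(1))B_i$.*

*Proof.* On each side take a vector $\phi$ with entries of order one and $|\Pi|\phi\le\rho\phi$. In general, take the Perron vector and eigenvalue of $|\Pi|+\delta'\mathbf 1\mathbf 1^T/n$, with $\delta'$ small. This raises the eigenvalue by at most $\delta'$. In the nondegenerate case take $\delta'=0$. The entries are then still comparable, because those of $|\Pi|^2$ are.

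On each side define
$$\psi(\theta)=\frac1{\rho n}\sum_j|\theta^T\Sigma^{-1}w_j|\,\phi_j .$$
This is a norm comparable to $|\theta|$. Since $\Pi_{jk}=w_j^T\Sigma^{-1}w_k/n$, we have $\psi(w_j)\le\phi_j$.

Let $\rho,\psi$ refer to the side of $i$, and $\rho',\psi'$ to the other side. Let $B_i$ have support function $\sqrt{\rho'}\,\phi_i\psi'(\theta)$. The average of $L_{ij}B_j$ over all $j$ on the other side has support function
$$\frac1n\sum_j|\theta^T\Sigma^{-1}w_j|\,\sqrt\rho\,\phi_j\psi(w_i)\le\sqrt{\rho\rho'}\cdot\sqrt{\rho'}\,\phi_i\psi'(\theta),$$
with equality when $\delta'=0$. By Bernstein's inequality and a net of unit vectors $\theta$, replacing $\bar P$ by $P$ changes the left side by $o(1)$. $\square$

Let $|\cdot|_i$ be the norm with unit ball $B_i$. In (5), split each $e_j$ into a part in $\tau B_j$ and a remainder. If $a$ is a sufficiently small constant, we obtain for all $\tau\ge0$

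$$|\Phi_i(z)-w_i|_i\le\gamma_+\tau+\frac Cd\sum_{j\sim i}(|e_j|_j-\tau)_+ . \tag{6}$$

Now repeat the proof of Corollary 3.1, with $f_i$ the running maximum of $|e_i|_i$. By (6), Lemma 3.3 applies with $\rho=\gamma_+$, $\tau_0=O(\omega)$ and $L\le(1+o(1))\log n/\log d+1$. Lemma 3.2(b) gives $\|f\|=O(\omega\sqrt n)$. Thus
$$\log\|f\|_\infty\le(1+o(1))\frac{\log\gamma_+\,\log n}{\log d}-\Big(\frac12-o(1)\Big)\log d .$$
This tends to $-\infty$ once $2\log\gamma_+\le\log\Gamma+\varepsilon/2$. So the errors never reach the small constants required by (6) and Lemma 3.2, and (4) follows as before. $\square$

### 3.3 Proof of Theorem 3.2(b)

The hypothesis implies $e^{\varepsilon/2}\le\gamma\le\sqrt r$ and $d=n^{o(1)}$. Fix $\delta$ so small that
$$\gamma_-\ge1+\delta,\qquad\gamma_+^{1+\delta}\le\gamma_-^{1.1},\qquad\log\Gamma-\varepsilon\le2(1-2\delta)\log\gamma_- .$$
Section 5 specifies an odd integer $h=\log d/(2\log\gamma_-)+O(1)$. For large $n$ it satisfies

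$$\gamma_-^h\asymp\sqrt d,\qquad(2d)^{h+2}\le n^{1-\delta}. \tag{7}$$

**The tree.** Choose a column $o$ such that the last coordinate of $v_o$ has absolute value at least $1$. Such a column exists because $\sigma_r=1$. Let $\theta^*$ be the last coordinate vector, with its sign chosen so that $v_o^T\Sigma^{-1}\theta^*\le-1$.

Let $S_k$ be the set of vertices at distance $k$ from $o$. The vertices at distance at most $h$ that have a unique shortest path to $o$ form a tree rooted at $o$. Its vertices of depth $h$ are the *leaves*, and they are rows. Its other vertices are *interior*. All vertices of the graph that are not interior, the leaves included, are *exterior*.

**Claim 3.2.** *W.h.p. every interior vertex has $O(1)$ neighbors that are not its children. Every vertex of $S_{k+1}$, $k<h$, has $O(1)$ neighbors in $S_k$. Every exterior vertex has $O(1)$ interior neighbors.*

*Proof.* Expose the graph by breadth-first search, and stop if a degree exceeds $2d$. Then $|S_k|\le(2d)^k$. An undiscovered vertex has at least $C$ neighbors in $S_k$ with probability at most $(p|S_k|)^C$. A given vertex of $S_k$ shares at least $C$ new neighbors with the rest of $S_k$ with probability at most $(np^2|S_k|)^C$. By (7) both bounds are at most $n^{-\delta C}$, so a union bound applies for large $C$. Finally, the interior neighbors of an exterior vertex of $S_{k+1}$ all lie in $S_k$. $\square$

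**The order.** Given a set $\mathcal A$ of leaves, every epoch updates:

1. the leaves in $\mathcal A$;
2. the interior vertices by decreasing depth, ending with $o$;
3. the remaining exterior rows;
4. the exterior columns.

We compare this run with two-block alternating minimization. Let $\bar z^0=Y_0$ and $\bar z^{s+1}=\Phi(\bar z^s)$, where $\Phi$ computes one whole side from the other. The next lemma is proved in Appendix A.

**Lemma 3.4.** *W.h.p., after a change of gauge of $z^0$, we have $\|e^0\|_\infty=O(\omega)$ and*
$$\|\bar z^s-w\|_\infty=O(d^{-0.95})\qquad(1\le s\le\log^2n).$$
*Moreover, every row $k$ has $e_k^0=\zeta_k+O(d^{-0.95})$, where $\zeta_k=\Sigma^{-1}(H_k^*/d-\Sigma)u_k$.*

We use this gauge from now on. It does not affect the products $X_tY_t^T$.

**Lemma 3.5 (Steering).** *W.h.p. there is a set $\mathcal A$ such that, in the first epoch, each interior vertex of depth $k\ge1$ receives a value with error $O(\gamma_-^{-k})$, and the root receives $z_o=d^2|v_o|(\theta^*+o(1))$.*

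**Lemma 3.6 (Trapping).** *W.h.p., for this set $\mathcal A$ and all sufficiently large $t$, column $o$ of $X_tY_t^T$ has norm at least $cn\sqrt d$.*

These are proved in Sections 5 and 6, where all least squares problems that occur have full rank. Since $\|M\|_F=O(n)$, Theorem 3.2(b) follows. $\square$

## 4 Proof of Lemmas 3.1 and 3.2

In this section $K_0$ and $K$ denote numerical powers of $2\nu$ and $\Lambda$, respectively. They may grow from line to line.

### 4.1 Local geometry

Choose $G^{-T}=(V^TY)^{-1}V^TV$. Then $\|G-I\|\le K_0\|e\|/\sqrt n$ and $\|e'\|_\infty\le K_0\|e\|_\infty$. Write $e'=(A,B)$, with rows $a_i$ and $b_j$. By construction $V^TB=0$.

Following [1], split the residual into $R_1=\mathcal P_\Omega(AV^T+UB^T)$ and $R_2=\mathcal P_\Omega(AB^T)$. We have
$$\|R_1\|_F^2=\sum_ia_i^TH_i^*a_i+\sum_jb_j^TH_j^*b_j+2\sum_{ij\in\Omega}\langle a_i\otimes u_i,v_j\otimes b_j\rangle .$$
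Since $\sum_jv_j\otimes b_j=0$, property (2) bounds the last term in absolute value by $\lambda d\nu\|e'\|^2$. So $\|R_1\|_F^2\ge d\|e'\|^2/4$. Also
$$\|R_2\|_F^2\le2d\|e'\|_\infty^2\|e'\|^2\le\|R_1\|_F^2/100 .$$
In the new gauge we therefore have
$$F=\tfrac12\|R_1+R_2\|_F^2\ge\tfrac d{10}\|e'\|^2,\qquad\langle\nabla F,e'\rangle=\langle R_1+R_2,R_1+2R_2\rangle\ge F .$$
These imply $\|\nabla F\|^2\ge dF/10$. Undoing the change of gauge alters $\|\nabla F\|$ by a factor of at most $2$. Finally, $\|XY^T-M\|_F^2\le K_0n\|e'\|^2$. This proves Lemma 3.1. $\square$

For Lemma 3.2, let $\Delta_i$ be the total length of the steps of vertex $i$ in the epoch that starts at $z^t$. That epoch may be unfinished. For each algorithm we prove (a), (c) and

$$\|\Delta\|^2\le KF(z^t)/d . \tag{8}$$

Then (b) follows by summing the geometrically decreasing bounds on $\|\Delta\|$, since $F(z^0)\le Kd\|e^0\|^2$.

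### 4.2 Block methods

Before each step $\|H_i-H_i^*\|\le d/6$, so $H_i\succeq\frac23H_i^*\succeq\frac d3I$. A step $s$ decreases $F$ by at least $\frac12s^TQs\ge\frac d6|s|^2$. A vertex takes at most $r\Lambda$ steps per epoch. Thus $d\|\Delta\|^2$ is at most $K$ times the decrease of $F$ in the epoch, which gives (8).

When a coordinate of $i$ is updated, its partial derivative is at most $\Lambda d\Delta_i$ in absolute value. It differs from the value at $z^t$ by at most $Kd(\Delta_i+(P\Delta)_i)$. So a completed epoch has $\|\nabla F(z^t)\|\le Kd\|\Delta\|$. By Lemma 3.1,
$$F(z^t)\le Kd\|\Delta\|^2\le K\big(F(z^t)-F(z^{t+1})\big),$$
and (a) follows.

For (c), formula (3) gives $\nabla_iF=H_i^*e_i+g$ with $|g|\le Kd(Pf)_i$. Freeze the sets $J$ and matrices $Q$ used at vertex $i$, and first drop $g$. The resulting linear recursion is a block method for the quadratic $\frac12e_i^TH_i^*e_i$. Each step decreases this quadratic by at least $\frac14s^TQs$. The argument of the preceding paragraph shows that each epoch multiplies it by at most $1-1/K$. Restoring $g$ perturbs each step by at most $K(Pf)_i$. Summing these perturbations geometrically proves (c).

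### 4.3 Entrywise gradient methods

Put $q=\eta d$, and let $\varrho_{ij}$ be the residuals at $z^t$. Then
$$\Delta_i\le K_0\eta\sum_{j\sim i}(|\varrho_{ij}|+\Delta_i+\Delta_j).$$
As $q\le(2\nu)^{-C_*}$, this gives $\|\Delta\|\le K_0\eta\sqrt{dF(z^t)}$, and hence (8). For a completed epoch, Lemma 3.1 yields
$$\|z^{t+1}-z^t+\eta\nabla F(z^t)\|\le K_0q\|\Delta\|\le K_0q\,\eta\|\nabla F(z^t)\| .$$
The gradient is $K_0d$-Lipschitz on the set $\|e\|_\infty\le1$. So for large $C_*$ we get $F(z^{t+1})\le F(z^t)-\frac\eta2\|\nabla F(z^t)\|^2$. This gives (a), since $q\ge1/\Lambda$.

Each term in the update of vertex $i$ equals $-\eta w_jw_j^Te_i^t$, up to an error of at most $K_0\eta(\Delta_i+f_j)$. Therefore $\Delta_i\le K_0q(|e_i^t|+(Pf)_i)$, and
$$|e_i^{t+1}|\le(1-q/2+K_0q^2)|e_i^t|+K_0q(Pf)_i .$$
These two bounds imply (c). $\square$

## 5 Proof of Lemma 3.5

Consider the first epoch. When an interior vertex is updated, all its neighbors other than its children still hold their initial values. Its new value therefore depends only on which leaves below it belong to $\mathcal A$. In particular, different children can be controlled separately.

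**Definition 5.1.** Let $W\in SO(r)$. An interior vertex $i$ is *$(W,a,\pi)$-steerable* if, for every $b\in aB_i$, some choice of the leaves below $i$ gives it a value with $|W^Tz_i-w_i-b|_i\le\pi$.

### 5.1 The parents of the leaves

**Claim 5.1.** *W.h.p. all interior vertices of depth $h-1$ are $(I,a_1,d^{-0.9})$-steerable, where $a_1=c/\sqrt d$.*

*Proof.* Let $i$ be such a vertex. It is a column. A child in $\mathcal A$ holds $\bar z_k^1$, and any other child holds $z_k^0$. By Lemma 3.4 and (5), the new error at $i$ is
$$\frac1d\sum_{\text{children }k\notin\mathcal A}L_{ik}\zeta_k+O(d^{-0.95}).$$

Let $Z$ be the convex hull of all the sums in this formula. Each point of $Z$ is a combination of the terms $L_{ik}\zeta_k/d$ with coefficients in $[0,1]$. Taking an extreme solution, at most $r$ coefficients are fractional. So the point is within $O(\omega/d)$ of an attainable sum. It remains to show that $Z$ contains a ball of radius $c/\sqrt d$ about the origin.

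The support function of $Z$ is
$$\frac1d\sum_{\text{children }k}\big(-(\theta^T\Sigma^{-1}u_k)(v_i\cdot\zeta_k)\big)_+ .$$
Up to $O(1/d)$, the number $v_i\cdot\zeta_k$ equals
$$\chi_k=\frac1d\sum_{j\ne i}(\mathbf 1_{k\sim j}-p)(v_i^T\Sigma^{-1}v_j)(v_j\cdot u_k).$$

For a fixed column $i$, the $\chi_k$ are independent of each other and of the edges at $i$. By Definition 2.2 and the Cauchy–Schwarz inequality, their variances are of order $1/d$. By the Berry–Esseen theorem, each of the events $\pm\chi_k\ge c/\sqrt d$ has probability at least $1/4$. So for a unit vector $\theta$, the quantity
$$\frac1d\sum_{k\sim i}\Big[(\theta^T\Sigma^{-1}u_k)_+\mathbf 1_{\chi_k\le-c/\sqrt d}+(-\theta^T\Sigma^{-1}u_k)_+\mathbf 1_{\chi_k\ge c/\sqrt d}\Big]$$
has expectation bounded below by a positive constant. Bernstein's inequality and a net give such a lower bound for all $i$ and $\theta$ simultaneously. Removing the $O(1)$ neighbors that are not children does not affect it. Thus the support function of $Z$ is at least a constant times $d^{-1/2}$. $\square$

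### 5.2 Amplification

The next step enlarges the reachable set and also improves the precision.

**Claim 5.2.** *There is a constant $a_0>0$ with the following property. Let $a_1\le a\le a_0$ and $\pi\le d^{-0.9}$. If all children of $i$ are $(W,a,\pi)$-steerable, then $i$ is $(W,\gamma_-a,\frac12\gamma^{-10}\pi)$-steerable.*

*Proof.* Multiply all vectors by $W^T$. This is a change of gauge that reduces the claim to $W=I$. The $O(1)$ other neighbors keep bounded values.

Let $b\in\gamma_-aB_i$. By Claim 3.1, we can write $b=d^{-1}\sum_jL_{ij}b_j$, summed over the children, with $b_j\in(1-\delta/(2\gamma))aB_j$.

Let $\vartheta>0$ be a small constant. A random choice shows that some set $J$ of at most $3\vartheta d$ children has $d^{-1}\sum_{j\in J}w_jw_j^T=\vartheta\Sigma+o(1)$. Steer each child outside $J$ to $b_j$, and fix the values obtained. Give each $j\in J$ the provisional error
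$$b_j+(w_j\cdot x)\,w_i/|w_i|^2,\qquad|x|\le c\delta a .$$
These errors lie in $aB_j$.

By (5), the map $x\mapsto\Phi_i$ has derivative $-\vartheta(I+O(a)+o(1))$. At $x=0$ it misses $w_i+b$ by $O(a^2)+o(a)$. If $a_0$ is small compared with $\delta\vartheta$, the contraction principle gives an $x$ at which it equals $w_i+b$.

Now steer the children in $J$ to their provisional values for this $x$. The resulting error at $i$ is at most $C\vartheta\pi$, where $C$ does not depend on $\vartheta$. Choose $\vartheta$ with $C\vartheta\le\frac12\gamma^{-10}$. $\square$

Apply this claim $h_1=\lceil\log(a_0/a_1)/\log\gamma_-\rceil$ times. Since $\gamma^{-10h_1}=O(d^{-5})$, all interior vertices of depth $h-1-h_1$ are $(I,a_0,d^{-4})$-steerable.

### 5.3 Leaving the linear regime

There is a constant $c>0$ such that a $(W,a_0,\pi)$-steerable vertex is also $(W',a_0/\gamma_-,2\pi)$-steerable whenever $\|W'-W\|\le c$. Indeed, the rotated smaller target set lies inside the original one. One application of Claim 5.2 restores the radius $a_0$ and the precision $\pi$.

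The group $SO(r)$ is compact and connected. So after any number $h_2\ge C$ of further levels, the vertices are $(W,a_0,d^{-4})$-steerable for every $W\in SO(r)$. Put $h=h_1+h_2+3$, with $h_2=O(1)$ chosen to make $h$ odd. These vertices then have depth $2$.

Let $i$ have depth $1$. Let $\mathcal W$ be the set of diagonal sign matrices of determinant one. Since $r\ge2$, their sum is zero. Split the children of $i$ into groups indexed by $\mathcal W$, each with Gram matrix $d(\Sigma/|\mathcal W|+o(1))$. Give a child $j$ in group $W$ the provisional value $Wv_j+M_{ij}x$, with $|x|$ at most a small constant. Then
$$\frac1dH_i=\Sigma+O(|x|)+o(1),\qquad\frac1d\sum_{j\sim i}M_{ij}z_j=(u_i^T\Sigma u_i)x+o(1).$$

Thus $\Phi_i=o(1)$ at $x=0$, and its derivative in $x$ is $(u_i^T\Sigma u_i)\Sigma^{-1}+O(|x|)+o(1)$. Its image contains a fixed ball about the origin. By steering the children, we can give $i$ any value in this ball, up to an error $O(d^{-4})$.

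Finally, choose an orthogonal $W_0$ with $W_0v_o=|v_o|\theta^*$. Give each neighbor $i$ of the root the value $d^{-2}W_0u_i+O(d^{-4})$. By (5) and a change of gauge, the root receives $d^2W_0(v_o+O(d^{-2}))$.

By construction and (7), the errors at depth $k\ge h_2+2$ are $O(\gamma_-^{-k})$. At the $O(1)$ smaller positive depths they are bounded. $\square$

## 6 Proof of Lemma 3.6

The *bulk* consists of all vertices other than $o$ and its neighbors $S_1$. Write $F=F_1+F_2$, where $F_1$ collects the terms in the rows $S_1$. Then $F_2$ is the loss of the pattern induced on the bulk.

In this pattern each vertex has lost $O(1)$ neighbors. The proof of Lemma 3.1 therefore applies to $F_2$ unchanged. In this section, $\|e\|$ and $\|e\|_\infty$ refer to the bulk.

### 6.1 Updates near a large vertex

Put $\mathcal E(\theta)=\theta^T\Sigma\theta/(\theta^T\Sigma^{-1}\theta)$. For a unit vector $\theta$, Definition 2.2 gives

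$$\mathcal E(\theta)\ge1+c_0\big(1-(\theta\cdot\theta^*)^2\big),\qquad\mathcal E(\theta^*)=1. \tag{9}$$

**Claim 6.1.** *Let $z_o=R\theta$ with $|\theta|=1$ and $R\ge d^{3/2}$. Suppose that $\|e\|_\infty=o(1)$, or that $\|e\|\le c_2\sqrt d$ for a small constant $c_2$.*

*(a) The minimum of $F_1$ over the vectors on $S_1$ is $\frac12d^2(\mathcal E(\theta)+o(1))$. The minimizing vectors are bounded.*

*(b) Suppose also that $v_o^T\Sigma^{-1}\theta\le-1/2$. Updating $S_1$ and then $o$ increases $R$ by at least $cd$, and changes $\theta$ by $O(d/R^2)$.*

*Proof.* For $i\in S_1$, put
$$\beta_i=\omega+\Big(\frac1d\sum_{j\sim i,\,j\ne o}|e_j|^2\Big)^{1/2}.$$
Under either hypothesis each $\beta_i$ is small, and $d^{-1}\sum_i\beta_i^2=o(1)$. Under the second hypothesis this uses Claim 3.2.

Without the edge to $o$, the least squares problem for row $i$ has Gram matrix $A_i=d(\Sigma+O(\beta_i))$, solution $\bar x_i=u_i+O(\beta_i)$ and minimum $O(d\beta_i^2)$. Restore the edge, and put $m=\theta^T\Sigma^{-1}\theta$. By the Sherman–Morrison formula, the residual on this edge and the new solution are
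$$\varrho_i=\frac{M_{io}-\bar x_i\cdot z_o}{1+z_o^TA_i^{-1}z_o}=-\frac dR\Big(\frac{u_i\cdot\theta}m+O(\beta_i)\Big),$$
$$z_i=\bar x_i+\varrho_iA_i^{-1}z_o=u_i-\frac{u_i\cdot\theta}m\Sigma^{-1}\theta+O(\beta_i).$$
The minimum increases by $\frac12\varrho_i^2(1+z_o^TA_i^{-1}z_o)=\frac d2\big((u_i\cdot\theta)^2/m+O(\beta_i)\big)$. Summing over $i$ proves (a).

For (b), write the increment of $z_o$ as $sz_o+\xi$ with $\xi\perp\Sigma^{-1}\theta$. Since $z_i\cdot z_o=u_i\cdot v_o-\varrho_i$,
$$z_i\cdot(sz_o+\xi)=u_i\cdot(sv_o+\xi)+O\big(\beta_i(|s|+|\xi|)\big).$$
By hypothesis, the map $(s,\xi)\mapsto sv_o+\xi$ has a bounded inverse. In these coordinates, fitting the residuals $\varrho_i$ is a well-conditioned least squares problem. Its solution satisfies
$$sv_o+\xi=-\frac dR\Big(\frac\theta m+o(1)\Big).$$
Taking the inner product with $\Sigma^{-1}\theta$ shows that $s$ is positive and of order $d/R$. Also $|\xi|=O(d/R)$. This proves (b). $\square$

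### 6.2 The tree is repaired

Define $(\bar Lg)_i=n^{-1}\sum_jL_{ij}g_j$, summed over the whole opposite side. For a family $g$ on the columns, $(\bar Lg)_i=E^Tu_i$ for some $r\times r$ matrix $E$. Direct substitution then gives

$$(\bar L^2g)_j=-Ev_j,\qquad\bar L^3g=\bar Lg. \tag{10}$$

The same holds with the sides exchanged. So the powers of $\bar L$ are uniformly bounded in both of our norms.

Call a linear map from one side to the other *admissible* if its $(i,j)$ block is $d^{-1}(L_{ij}+O(d^{-1/4}))$ for $i\sim j$, and zero otherwise.

**Claim 6.2.** *Let $g$ be supported on $S_k$, $1\le k\le h$. Let $\mathcal L$ be a product of $s\le\log^2n$ admissible maps. Then $\|\mathcal Lg\|_\infty\le C\gamma_+^{(1+\delta)k}\|g\|_\infty$.*

*Proof.* By Claim 3.1, each factor multiplies $\max_i|g_i|_i$ by at most $\gamma_+$. This settles the case $s\le(1+\delta)k$.

Next, $|(\mathcal Lg)_i|\le C^s(P^s|g|)_i$. The identity
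$$P^s=(P-\bar P)^s+\sum_{l<s}P^l\bar P(P-\bar P)^{s-1-l}$$
therefore gives, for any $g$,

$$\|\mathcal Lg\|_\infty\le C^s(d^{-s/2}+n^{-1/2})\|g\| . \tag{11}$$

Here $\|g\|\le(2d)^{k/2}\|g\|_\infty$. Put $s_0=\lceil2\log n/\log d\rceil$, so that $C^{s_0}=n^{o(1)}$. By (7), the right side of (11) is at most $\|g\|_\infty$ when $(1+\delta)k<s\le s_0$.

Finally, each admissible map is within $O(d^{-1/4})$ of $\bar L$ in operator norm. So products of at most $\log^2n$ of them have norm $O(1)$. For $s>s_0$, apply this to the first $s-s_0$ factors and (11) to the others. $\square$

Let $T=\lfloor\frac12\log^2n\rfloor$. Define an auxiliary sequence as follows. Put $\tilde z^0=Y_0$. For $s\ge1$, the family $\tilde z^s$ lives on the rows if $s$ is odd and on the columns if $s$ is even. At an exterior vertex it is the value received in epoch $\lceil s/2\rceil$ of our run. At an interior vertex $i$ it is $\Phi_i(\tilde z^{s-1})$.

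**Claim 6.3.** *During the first $T$ epochs:*

*(i) $\|\tilde z^s-w\|_\infty\le d^{-0.9}$ for $s\ge1$;*

*(ii) interior vertices of depth $k\ge1$ have errors $O(\min\{1,\gamma_-^{-k}\sqrt{\log n}\})$;*

*(iii) from their second update on, interior vertices of depth at least $2$ have errors $O(d^{-0.35})$;*

*(iv) from its first update on, the root has $R\ge d^2/2$ and $\theta=\theta^*+o(1)$.*

*Proof.* We use induction over the updates. By Lemma 3.5 and (7), statements (ii) and (iv) hold through the first epoch.

*Exterior updates.* Such an update differs from $\Phi(\tilde z^s)$ only through $O(1)$ interior neighbors, none of which is the root. Hence $\tilde z^{s+1}=\Phi(\tilde z^s)+g^s$, where $g^s$ is supported on $S_2\cup\dots\cup S_h$. By (ii), its size on $S_k$ is $O(\gamma_-^{-k}\sqrt{\log n}/d)$.

By (5), $\Phi(\tilde z^s)-\Phi(\bar z^s)$ is an admissible map applied to $\tilde z^s-\bar z^s$. Apply Claim 6.2 to each $g^s$ and each $S_k$. This gives
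$$\|\tilde z^{s+1}-\bar z^{s+1}\|_\infty\le\frac{C\log^{5/2}n}d\sum_{k\le h}\gamma_-^{0.1k}=O(d^{-0.925}).$$
Together with Lemma 3.4, this proves (i).

*Interior updates after the first epoch.* All leaves now have errors at most $d^{-0.9}$. At each level, (6) multiplies the largest error by at most $\gamma_+$, and the exceptional neighbors add $O(1/d)$. So the error at depth $k\ge2$ is
$$O(\gamma_+^{h-k}d^{-0.9})=O(\gamma_+^{-k}d^{-0.35}).$$
This proves (iii), and (ii) for $k\ge2$. Claim 6.1 now applies to the updates of $S_1$ and $o$. It gives (ii) for $k=1$. It also gives (iv), since $\theta$ changes by $O(d^{-3})$ per epoch. $\square$

### 6.3 The loss settles

Divide time into *rounds*, where round $t$ ends with the $t$-th update of $o$. Every round after the first updates the whole bulk, then $S_1$, then $o$. Superscripts on $F$, $F_1$ and $F_2$ now refer to the ends of rounds. By Claims 6.1 and 6.3,
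$$F_1^t=\tfrac12d^2(1+o(1))\qquad(2\le t\le T).$$

Let $\Delta$ be the displacement of the bulk in round $t+1$, where $2\le t<T$. Then $F^t-F^{t+1}\ge cd\|\Delta\|^2$. Just after a bulk vertex $j$ is updated, $\nabla_jF_2=-\nabla_jF_1$. This is $O(1)$ on the $O(d^2)$ vertices of $S_2$, and zero elsewhere. So at the end of the round, $\|\nabla F_2\|\le Cd\|\Delta\|+Cd$. By Lemma 3.1,
$$F_2^{t+1}\le C(F^t-F^{t+1})+Cd\le C(F_2^t-F_2^{t+1})+o(d^2).$$
The initial loss is $O(n\log n)$, and $T/\log n\to\infty$. Hence $F_2^T=o(d^2)$. Since $F$ never increases,

$$F\le\tfrac12d^2(1+o(1))\qquad\text{at all later times.} \tag{12}$$

### 6.4 The root never returns

Fix a large constant $C_1$, and then a small constant $\beta$. We show that at the end of every round $t\ge T$, after a change of gauge,

$$\|e\|\le C_1\beta\sqrt d,\qquad\max_{i\in S_1}|z_i|\le C_1,\qquad|\theta-\theta^*|\le C_1\beta,\qquad R\ge d^{3/2}. \tag{13}$$

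For $t=T$ this follows from Claim 6.3 and Lemma 3.1. Assume (13) at the end of some round, and consider the next one.

*The bulk.* While $\|e\|\le c_2\sqrt d$, Claim 6.1(a) and (9) give $F_1\ge\frac12d^2(1-o(1))$. By (12), both $F_2$ and the decrease of $F$ in this round are then at most $\beta^2d^2$. Every bulk Gram matrix is at least $cdI$, so the bulk has moved by at most $C\beta\sqrt d$. By (3), each updated vertex has error at most $C(\|e\|+1)/\sqrt d$. In particular, one update increases $\|e\|$ by $O(1)$.

For small $\beta$, it follows that $\|e\|$ never reaches $c_2\sqrt d$. When the whole bulk has been updated, $\|e\|=O(\beta\sqrt d)$ and $\|e\|_\infty=O(\beta)$.

*The root.* By Claim 6.1, the new vectors on $S_1$ are bounded independently of $C_1$. The norm $R$ increases by at least $cd$, and $\theta$ changes by $o(1)$.

*The gauge.* Lemma 3.1 gives a change of gauge $G=I+O(\sqrt{d/n})$ after which $d\|e\|^2\le10F_2\le10\beta^2d^2$. In this gauge the norm of the root satisfies

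$$R_{t+1}\ge\big(1-C\sqrt{d/n}\big)(R_t+cd). \tag{14}$$

Since $d=n^{o(1)}$, this preserves $R\ge d^{3/2}$. Claim 6.1(a) and (12) give $\mathcal E(\theta)\le1+\beta^2$. By (9), $\theta$ is within $C\beta$ of $\theta^*$ or $-\theta^*$, where $C$ does not depend on $C_1$. It has moved by only $o(1)$ in this round, so it is near $\theta^*$. This proves (13).

Iterating (14) gives $\liminf_tR_t\ge c\sqrt{nd}$. Throughout each round, the bulk rows of $X$ form a matrix with smallest singular value at least $\sqrt n/2$. So eventually $|Xz_o|\ge cn\sqrt d$ at all times. This quantity does not depend on the gauge. $\square$

## Appendix A. Proof of Proposition 3.1 and Lemma 3.4

This appendix follows the leave-one-out method of [6, 7, 8]. Fix the orders, and put $T'=\lceil\log^2n\rceil$.

### A.1 Stability

Consider two runs of Algorithm 3 with these orders and with errors $O(d^{-1/4})$. In the second run, a vector $g_i^t$ is added to the result of updating $i$ in epoch $t$. We claim that, during the first $T'$ epochs, their difference $D$ satisfies

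$$\|D\|\le C\Big(\|D^0\|+\sum_t\|g^t\|\Big). \tag{15}$$

Write the Hessian of $F$ at $w$ as $\mathcal D+\mathcal N+\mathcal N^T$. Here $\mathcal D=\mathrm{diag}(H_i^*)$, and $\mathcal N$ is strictly block lower triangular in the order of the epoch. We have $\|\mathcal N\|=O(d)$. The Hessian is positive semidefinite, so $x^T(\mathcal D+\mathcal N)x\ge\frac d4\|x\|^2$ for all $x$.

By the derivative formula preceding (5),
$$(\mathcal D+\mathcal N)D^{t+1}=-\mathcal N^TD^t+\mathcal Dg^{t+1}+O\big(d^{3/4}(\|D^t\|+\|D^{t+1}\|)\big).$$
So $D^{t+1}$ is the linearized epoch applied to $D^t$, up to $O(d^{-1/4}\|D^t\|+\|g^{t+1}\|)$.

Products of linearized epochs are uniformly bounded, as one sees by letting $e^0\to0$ in Lemma 3.2(b). Since $T'd^{-1/4}\to0$, this proves (15) at the ends of epochs. For an unfinished epoch, use the principal submatrix of $\mathcal D+\mathcal N$ on the vertices already updated.

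### A.2 Proof of Proposition 3.1

For each vertex $i$, define a run $z^{[i]}$ that starts from $z^{0,[i]}$, ignores the edges at $i$, and sets $z_i=w_i$ whenever $i$ is visited. It is independent of the edges at $i$. Write $P[we^T]$ for $P$ applied to the function $j\mapsto w_je_j^T$. By Bernstein's inequality, w.h.p.
$$\big\|(P-\bar P)[w(e^{[i]})^T]_i\big\|\le C\omega\|e^{[i]}\|_\infty$$
at each of the first $T'$ visits to each vertex $i$.

We show by induction over the updates that $\|e\|_\infty\le C_3\omega$ and $\|z-z^{[i]}\|\le C_4T'\omega$ for all $i$.

Under these bounds, $z^{[i]}$ is a perturbed run on the full pattern. By (5), the perturbation at $i$ is at most $C(C_3\omega+C_4T'\omega/\sqrt d)$. At each neighbor of $i$ it is $O(1/d)$. So $\|g^t\|\le CC_3\omega$ for large $n$. Now (15) and Claim 2.1 give the second bound, with $C_4$ chosen after $C_3$.

Replacing $e^{[i]}$ by $e$ in the Bernstein bound costs $O(\|z-z^{[i]}\|/\sqrt d)$. So at each update of $i$,

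$$(P-\bar P)[we^T]_i=O(T'\omega^2),\qquad\Phi_i(z)-w_i=(\bar Le)_i+O(T'\omega^2). \tag{16}$$

By Lemma 3.2(b), $|(\bar Le)_i|\le C\|e\|/\sqrt n\le C\omega$, where $C$ does not depend on $C_3$. This closes the induction.

By Lemma 3.2(a), after $T'$ epochs $F\le n^{-10}$. After a change of gauge, Lemma 3.1 gives $\|e\|\le n^{-4}$. From then on, Lemma 3.2(b) alone keeps every row small. Lemma 3.2(a) therefore applies forever, and (4) follows. $\square$

### A.3 Proof of Lemma 3.4

Apply (16) to the order that updates all rows and then all columns. Define $E=O(\omega)$ by $(\bar L(Y_0-V))_i=E^Tu_i$. By (10), for $1\le s\le\log^2n$ the error of $\bar z^s$ is $E^Tu_i$ on rows and $-Ev_j$ on columns, up to $O(T'^2\omega^2)=O(d^{-0.95})$.

The spectral estimate satisfies $X_0=p^{-1}\mathcal P_\Omega(M)Y_0(Y_0^TY_0)^{-1}$. Writing $y_j$ for the rows of $Y_0$, this says
$$z_k^0=\big(\bar P[yy^T]\big)^{-1}P[yv^T]_k\,u_k .$$
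Substitute $y_j=v_j+e_j^0$ and use the first estimate in (16). The result is
$$z_k^0=u_k+E^Tu_k+\zeta_k+O(T'\omega^2).$$
The change of gauge $G=(I+E)^{-1}$ removes all the terms in $E$, up to $O(\omega^2)$. $\square$
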